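# A short proof of the expressibility bounds on gradient magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum circuit that explores the unitary group too uniformly has small cost gradients. Holmes, Sharma, Cerezo and Coles made this quantitative with three bounds on the gradient variance in terms of the distance of the circuit from a 2-design. Here we obtain all three bounds, with their original constants, from one bilinear inequality. A partial derivative of the cost is a bilinear form in two independent Bloch vectors, so its mean square is a bilinear form in their second-moment matrices. The only information needed about Haar second moments is that they are isotropic, which follows from permuting eigenvalues. The proof is self-contained and uses no Weingarten formula, swap operator or representation theory.

## I. Introduction

A variational quantum algorithm minimizes a measured cost over the parameters of a quantum circuit, called the ansatz [1]. The ansatz has to reach a good solution, and the cost has to vary enough for an optimizer to find it. These requirements compete. McClean *et al.* [2] showed that circuits forming 2-designs have exponentially small gradients, a phenomenon known as a barren plateau (see Ref. [3] for a review).

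The distance from a 2-design serves as a measure of expressibility [4]. Holmes, Sharma, Cerezo and Coles [5] used it to extend the result of Ref. [2] to arbitrary layered circuits. Their main theorem compares the gradient variance with its value when the part of the circuit before the differentiated gate, the part after it, or both parts are 2-designs. They prove the first two bounds by subtracting the Haar average and applying the Cauchy–Schwarz inequality. The third takes a separate and longer calculation. It expands a two-copy commutator, evaluates two Haar integrals with the Weingarten formula, and estimates the resulting traces against the swap operator.

To our knowledge, that is the only proof of the full theorem in the literature, although several later works are close to it. Larocca *et al.* [6, Theorem 3] gave analogues of the first two bounds on invariant subspaces. Fontana *et al.* [7] and Ragone *et al.* [8] computed variances for exact designs through the adjoint action of the circuit on its Lie algebra. Our use of Bloch vectors is the $\mathfrak{su}(d)$ case of that viewpoint. Xie, Szpankowski and Grama [9, Eq. (11)] bounded the variance for exact designs by a product of the Hilbert–Schmidt norms of two second moments, an estimate of the same type as our key inequality.

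Here we show that the third bound needs no separate calculation. The gradient does not see the identity components of the state and the observable. Once these are dropped, a Haar second moment is a multiple of the identity matrix with known trace, so its norm is small. One Cauchy–Schwarz estimate then gives all three bounds. The theorem, and the idea of comparing with the Haar average, belong to Ref. [5]. Our contribution is the shorter route, which is given in full in Appendices A and B.

## II. Preliminaries

### A. General framework

Let $d=2^n$, let $\rho$ be an $n$-qubit state, and let $H$ be Hermitian. The cost and the ansatz are

$$
C=\operatorname{Tr}[HU\rho U^\dagger],\qquad
U=e^{-i\theta_DV_D}W_D\cdots e^{-i\theta_1V_1}W_1 . \tag{1}
$$

The $W_j$ are fixed unitaries, the $V_j$ are Hermitian with $V_j^2=I$, and the angles $\theta_j$ are independent random variables.

Fix $k$ and write $U=U_LU_R$, where $U_R$ consists of layers $1,\dots,k$. The factors $U_L$ and $U_R$ are independent. We write $\langle\cdot\rangle$ for an average, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $\|\cdot\|_\infty$ for the operator norm, and $|\cdot|$ for Euclidean length.

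### B. Expressibility

Let $\mu$ be the Haar probability measure on the unitary group. The expressibility of a random unitary $G$ relative to a Hermitian operator $X$ is measured by

$$
\varepsilon_G^X:=\left\|\int d\mu(W)\,(WXW^\dagger)^{\otimes2}-\big\langle (GXG^\dagger)^{\otimes2}\big\rangle\right\|_2 . \tag{2}
$$

This vanishes when $G$ is drawn from a 2-design. The state travels forward to the $k$th gate and the observable travels backward to it, so the relevant quantities are

$$
\varepsilon_R^\rho:=\varepsilon_{U_R}^{\rho},\qquad
\varepsilon_L^H:=\varepsilon_{U_L^\dagger}^{H}. \tag{3}
$$

The adjoint in Eq. (3) does not appear in the notation of Ref. [5], but the derivation there (Appendix D) averages $U_L^\dagger HU_L$, as we do. Our Appendix C shows that the theorem has to be read this way.

### C. Gradient magnitudes

Since $\partial U_R/\partial\theta_k=-iV_kU_R$, the partial derivative of the cost is

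$$
\partial_kC=i\operatorname{Tr}\!\big[U_R\rho U_R^\dagger\,[V_k,U_L^\dagger HU_L]\big]. \tag{4}
$$

This is the derivative at $t=0$ of the cost of the circuit $U_Le^{-itV_k}U_R$. If either factor is Haar distributed, or if $\theta_k$ is uniform on $[0,2\pi)$, the distribution of that circuit does not depend on $t$. In these cases $\langle\partial_kC\rangle=0$.

### D. Barren plateaus

Let $\operatorname{Var}_R\partial_kC$, $\operatorname{Var}_L\partial_kC$ and $\operatorname{Var}_{R,L}\partial_kC$ be the variance of Eq. (4) when $U_R$, $U_L$ or both, respectively, are replaced by independent Haar unitaries. Only moments up to the second are involved, so any 2-design gives the same values. These are the barren plateau variances of Ref. [2]. We will not need to evaluate them.

## III. Main Results

### A. Analytic bounds

In Appendix B we prove the main theorem of Ref. [5].

**Theorem 1** (Holmes, Sharma, Cerezo and Coles). *For the cost and ansatz in Eq. (1),*

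$$
\operatorname{Var}\partial_kC\le \operatorname{Var}_R\partial_kC+4\varepsilon_R^\rho\|H\|_2^2, \tag{5}
$$

$$
\operatorname{Var}\partial_kC\le \operatorname{Var}_L\partial_kC+4\varepsilon_L^H\|\rho\|_2^2, \tag{6}
$$

$$
\operatorname{Var}\partial_kC\le \operatorname{Var}_{R,L}\partial_kC+4\varepsilon_R^\rho\varepsilon_L^H
+\frac{2^{n+2}}{2^{2n}-1}\Big(\varepsilon_R^\rho\|H\|_2^2+\varepsilon_L^H\|\rho\|_2^2\Big). \tag{7}
$$

Every correction term above has the same origin. The mean square of the gradient is $Q(R,L)$, where $R$ and $L$ are the second-moment matrices of the Bloch vectors of the evolved state and observable. The form $Q$ is bilinear and obeys

$$
|Q(A,B)|\le4\|A\|_2\|B\|_2 .
$$

Each correction is therefore four times a product of two norms. A second-moment matrix contributes $\|\rho\|_2^2$ or $\|H\|_2^2$. Its deviation from the Haar value contributes an $\varepsilon$. The Haar value itself contributes $\|\rho\|_2^2$ or $\|H\|_2^2$ divided by $\sqrt{d^2-1}$.

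### B. Refinements

*Constants.* The same proof allows $\|\rho\|_2$ and $\|H\|_2$ to be replaced by the norms of their traceless parts. For uniform $\theta_k$ it bounds the absolute differences of the variances. It thus also recovers the sharper form of Eq. (7) derived in Appendix D of Ref. [5], with the slightly smaller coefficient $4/\sqrt{d^2-1}$ in place of $4d/(d^2-1)$.

*Hypotheses.* The upper bounds use only Eq. (4), the independence of $U_L$ and $U_R$, and $\|V_k\|_\infty\le1$. They hold in every dimension $d\ge2$, with $d$ in place of $2^n$.

## IV. Discussion

We have derived the three bounds of Theorem 1 from the continuity of a single bilinear form. For Eqs. (5) and (6), our argument is the Cauchy–Schwarz step of Ref. [5] in different coordinates. The saving is that this step now proves Eq. (7) as well.

Dropping the identity component is what makes this possible. On the full two-copy space a Haar average need not be small: for $H=I$, the average of $(WHW^\dagger)^{\otimes2}$ has norm $\|H\|_2^2$. The original proof evaluates the Haar integrals and then observes that the identity terms vanish. In Bloch coordinates those terms never arise.

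The diamond-norm reformulation and the multi-state extension in Ref. [5] are separate statements, which we have not treated.

# Appendices

Appendices A and B contain the whole proof of Theorem 1. Appendix C concerns only the convention in Eq. (3).

## Appendix A: Second moments of Bloch vectors

Put $N=d^2-1$ and fix a Hilbert–Schmidt orthonormal basis $P_1,\dots,P_N$ of the traceless Hermitian matrices. The *Bloch vector* of a Hermitian operator $X$ is $(\operatorname{Tr}[P_jX])_{j=1}^N\in\mathbb R^N$. Its length is the norm of the traceless part of $X$, which is at most $\|X\|_2$.

**Lemma 1.** *Let $X$ be Hermitian, let $G$ be a random unitary, and let $x$ be the Bloch vector of $GXG^\dagger$. Put $M=\langle xx^\top\rangle$, and let $\bar M$ be the same matrix for Haar distributed $G$. Then*

$$
\|M\|_2\le\|X\|_2^2,\qquad
\|M-\bar M\|_2\le\varepsilon_G^X,\qquad
\|\bar M\|_2\le\frac{\|X\|_2^2}{\sqrt N}.
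$$

*Proof.* The first inequality follows by averaging $\|xx^\top\|_2=|x|^2\le\|X\|_2^2$.

The entries of $\bar M-M$ are the coefficients of the operator inside the norm in Eq. (2) along the orthonormal family $P_j\otimes P_l$. So the second inequality is Bessel's inequality.

For the third we use a classical symmetry argument. The quadratic form

$$
q(Y)=\int d\mu(W)\,\big(\operatorname{Tr}[YWXW^\dagger]\big)^2
$$

on Hermitian matrices is invariant under unitary conjugation. Diagonalizing $Y$ and permuting its eigenvalues $\lambda_j$ shows that $q(Y)$ is a symmetric quadratic form in them. Hence $q(Y)=\alpha\sum_j\lambda_j^2+\beta(\sum_j\lambda_j)^2$ for some constants $\alpha,\beta$. For traceless $Y=\sum_jy_jP_j$ this reads $y^\top\bar My=\alpha|y|^2$, so the symmetric matrix $\bar M$ equals $\alpha I_N$. Therefore $\|\bar M\|_2=\operatorname{Tr}[\bar M]/\sqrt N$, and $\operatorname{Tr}[\bar M]$ is an average of $|x|^2\le\|X\|_2^2$. ∎

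## Appendix B: Proof of Theorem 1

Let $r$ and $h$ be the Bloch vectors of $U_R\rho U_R^\dagger$ and $U_L^\dagger HU_L$. Put $R=\langle rr^\top\rangle$ and $L=\langle hh^\top\rangle$, and let $\bar R$ and $\bar L$ be their Haar values. Lemma 1 applies to both, since the adjoint of a Haar unitary is Haar distributed.

The map $Y\mapsto i[V_k,Y]$ annihilates the identity and sends Hermitian matrices to traceless Hermitian matrices. Let $K$ be its real $N\times N$ matrix in the basis $P_j$. Then Eq. (4) becomes

$$
\partial_kC=r^\top Kh ,
$$

and $\|K\|_\infty\le2$ because $\|[V_k,Y]\|_2\le2\|Y\|_2$. Since $r$ and $h$ are independent,

$$
\big\langle(\partial_kC)^2\big\rangle=Q(R,L),\qquad Q(A,B):=\operatorname{Tr}[AKBK^\top].
$$

By the Cauchy–Schwarz inequality,

$$
|Q(A,B)|\le\|A\|_2\,\|KBK^\top\|_2\le4\|A\|_2\|B\|_2 . \tag{B1}
$$

We have $\operatorname{Var}\partial_kC\le Q(R,L)$. The gradient has mean zero whenever a factor is Haar distributed (Sec. II C), so

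$$
\operatorname{Var}_R\partial_kC=Q(\bar R,L),\qquad
\operatorname{Var}_L\partial_kC=Q(R,\bar L),\qquad
\operatorname{Var}_{R,L}\partial_kC=Q(\bar R,\bar L).
$$

Now subtract, and bound each term with Eq. (B1) and Lemma 1:

$$
\begin{aligned}
Q(R,L)-Q(\bar R,L)&=Q(R-\bar R,L)\le4\varepsilon_R^\rho\|H\|_2^2,\\[2pt]
Q(R,L)-Q(R,\bar L)&=Q(R,L-\bar L)\le4\varepsilon_L^H\|\rho\|_2^2,\\[2pt]
Q(R,L)-Q(\bar R,\bar L)&=Q(R-\bar R,L-\bar L)+Q(R-\bar R,\bar L)+Q(\bar R,L-\bar L)\\
&\le4\varepsilon_R^\rho\varepsilon_L^H+\frac4{\sqrt N}\Big(\varepsilon_R^\rho\|H\|_2^2+\varepsilon_L^H\|\rho\|_2^2\Big).
\end{aligned}
$$

Since $4/\sqrt N\le4d/N=2^{n+2}/(2^{2n}-1)$, these give Eqs. (5)–(7). ∎

## Appendix C: The adjoint in Eq. (3)

We show that Eqs. (6) and (7) would be false with $\varepsilon_{U_L}^H$ in place of $\varepsilon_{U_L^\dagger}^H$. Take one qubit, uniform angles, $k=2$, and

$$
\rho=\tfrac12(I+\sigma_x),\quad H=\sigma_x,\quad
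U_R=e^{-i\theta_2\sigma_z}e^{-i\theta_1\,m\cdot\sigma},\quad
U_L=e^{-i\theta_3\sigma_x}e^{-i\phi\sigma_z/2},
$$

where $m=(0,\sqrt2,1)/\sqrt3$ and $\phi=\arccos(1/\sqrt3)$ are fixed.

A Haar rotated unit vector in $\mathbb R^3$ has mean zero and second moment $I_3/3$. A unit vector rotated uniformly about a unit axis $e$, with which it has inner product $1/\sqrt3$, has the same second moment:

$$
\tfrac13ee^\top+\tfrac23\cdot\tfrac12(I_3-ee^\top)=I_3/3. \tag{C1}
$$

Write $U_R\rho U_R^\dagger=\frac12(I+a\cdot\sigma)$. The first gate spreads $e_x$ uniformly over the great circle orthogonal to $m$, with mean zero and second moment $\frac12(I_3-mm^\top)$. By Eq. (C1), the second gate averages $mm^\top$ to $I_3/3$. Thus $\langle a\rangle=0$ and $\langle aa^\top\rangle=I_3/3$, so $\varepsilon_R^\rho=0$.

The operator $U_LHU_L^\dagger$ is traceless, and its vector is $(\cos\phi,\sin\phi,0)$ rotated uniformly about $e_x$. Equation (C1) gives $\varepsilon_{U_L}^H=0$. Without the adjoint, all the corrections in Eqs. (6) and (7) would therefore vanish.

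However, $U_L^\dagger HU_L=b\cdot\sigma$ with the fixed vector $b=(\cos\phi,-\sin\phi,0)$, and Eq. (4) gives $\partial_2C=-2\,a\cdot(e_z\times b)$. Here $|e_z\times b|^2=1$, whereas its Haar average is $2/3$. Hence

$$
\operatorname{Var}\partial_2C=\frac43>\frac89=\operatorname{Var}_L\partial_2C=\operatorname{Var}_{R,L}\partial_2C .
$$
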